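\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Sharp Growth Thresholds for Weakly Overtaking Optimality\\ in Linear Quadratic Problems with a Compact Convex Control Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stable and controllable linear system with injective input matrix is considered on an infinite horizon. The controls take values in a convex body $U$. The running cost is a convex quadratic function, coercive in the control, whose linear weight $q(\cdot)$ may be unbounded. We ask for which $\alpha$ a weakly overtaking optimal control exists for every $q(s)=O(s^\alpha)$. For a scalar state there is no restriction. In every higher dimension, and for every $U$, the critical value of $\alpha$ lies in $[1/2,1]$. It equals $1/2$ if there are fewer controls than states. Otherwise, for every $U$ and almost every drift matrix, it equals $1/\min\{r-1,2\}$, where $r$ is the lower power type of the modulus of convexity of $U$. Exact integral tests are given for polytopes, for $\ell^r$-balls with $r\ge2$, and, in the plane, for all convex bodies when the drift has non-real eigenvalues. Exceptional drift matrices do occur: a stadium with a scalar drift matrix has critical exponent $3/4$.
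\end{abstract}

\noindent{\bf Keywords.} linear quadratic problem, weakly overtaking optimal control, control constraint, modulus of convexity.

\smallskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49J15, 49N10, 52A20.

\section{Introduction}

Overtaking criteria compare two controls through their costs on long finite intervals, and so remain meaningful when the total cost diverges. They originate in growth theory (von Weizs\"acker \cite{W}); see \cite{CHL} for a systematic account. For linear quadratic (LQ) tracking, overtaking optimal controls were constructed by Artstein--Leizarowitz \cite{AL} for periodic signals and by Leizarowitz \cite{L} for bounded non-periodic ones; see also \cite{ZL,TR}. Growing signals are harder: Bernhard--Adamy \cite{BA} give a polynomial reference for which no stationary solution is overtaking optimal.

Huang--Yong--Zhou \cite{HYZ} studied LQ problems without stabilizability or integrability assumptions. They reduced such problems to the state equation
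\begin{equation}\label{state}
\dot X(s)=AX(s)+Bu(s),\quad s\ge0,\qquad X(0)=x\in\R^n,
\end{equation}
with the cost functionals
\begin{equation}\label{cost}
J_T(u)=\int_0^T\big[g_0(X,u)+2\ip{q(s)}{X}\big]ds,\qquad g_0(x,u)=\ip{Qx}{x}+2\ip{Sx}{u}+|u|^2 .
\end{equation}
Here $q\in L^1_{loc}(0,\infty;\R^n)$ absorbs the nonhomogeneous terms and the uncontrollable modes, and may be unbounded. Their Section 5 concerns non-existence over linear spaces of controls. Their Section 6 turns to convex constraints to recover existence, for weights that may grow exponentially. The present paper determines how much a compact convex constraint on the control values can achieve. We assume the following throughout.

\medskip
{\bf(H)} $[A,B]$ is controllable, $B\in\R^{n\times m}$ has rank $m$, and $|e^{As}|\le Me^{-\mu s}$ for $s\ge0$, where $M\ge1$ and $\mu>0$. The matrix $Q$ is symmetric, and $g_0(x,u)\ge\kappa|u|^2$ for some $\kappa>0$. The set $U\subset\R^m$ is a {\it convex body}, that is, a compact convex set with non-empty interior.
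\medskip

The condition on $g_0$ holds if $Q-S^\top S>0$, or if $S=0$ and $Q\ge0$. If $m=n$, we use $B^{-1}X$ as the state and so take $B=I$. Let $\sU$ be the set of measurable maps $u:[0,\infty)\to U$.

\medskip
{\bf Problem (LQ).} Given $x$ and $q$, find $\bar u\in\sU$ such that
\[
\limsup_{T\to\infty}\big[J_T(u)-J_T(\bar u)\big]\ge0\qquad\forall u\in\sU .
\]
Such a control is {\it weakly overtaking optimal}. It is {\it overtaking optimal} if the inequality holds with $\liminf$.
\medskip

A {\it growth function} is a continuous nondecreasing $h:[0,\infty)\to[1,\infty)$ with $\sup_sh(2s)/h(s)<\infty$. We write $q=O(h)$ if $|q|/h$ is essentially bounded on $[0,\infty)$. We call $h$ {\it admissible} if Problem (LQ) has a solution for every $x$ and every $q=O(h)$. The {\it critical exponent} is
\[
\alpha_*=\sup\{\alpha\ge0\mid(1+s)^\alpha\text{ is admissible}\}.
\]
For overtaking optimality the corresponding question has a short answer: whatever $U$ is, only bounded $h$ will do (Proposition \ref{strong}). For the weak criterion the answer depends on the shape of $U$. Let $D$ be its diameter. For $0\le\e\le D$, its {\it modulus of convexity} (\cite{C,BR}) is
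\[
\delta(\e)=\min\Big\{\dist\Big(\frac{a+b}2,\partial U\Big)\Bigm|a,b\in U,\ |a-b|=\e\Big\}.
\]
Put
\[
\omega(\e)=\e^2+\frac{\delta(\e)}{\e},\qquad r(U)=\liminf_{\e\to0}\frac{\log\delta(\e)}{\log\e},
\]
with $r(U)=\infty$ if $\delta$ vanishes near $0$, and consider the condition
\begin{equation}\label{test}
\int_0^\infty\omega\Big(\frac c{h(s)}\Big)ds=\infty\qquad\forall c\in(0,D].
\end{equation}
Under (H), our main results are the following.

\smallskip
(i) If $n=1$, Problem (LQ) is solvable for every locally integrable $q$ (Theorem \ref{scalar}).

\smallskip
(ii) If $n\ge2$, then for every $U$,
\[
\int_0^\infty h^{-2}ds=\infty\quad\Longrightarrow\quad h\text{ is admissible}\quad\Longrightarrow\quad\int_0^\infty h^{-1}ds=\infty .
\]
In particular $\frac12\le\alpha_*\le1$. If $m<n$, or if $U$ is a polytope, the first implication is an equivalence.

\smallskip
(iii) Let $m=n\ge2$. Then \eqref{test} implies that $h$ is admissible. The converse holds for every $U$ if $n=2$ and $A$ has non-real eigenvalues. For every $n\ge2$, every $U$ and Lebesgue almost every stable $A$,
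\begin{equation}\label{formula}
\alpha_*=\frac1{\min\{r(U)-1,\,2\}}.
\end{equation}

(iv) Let $m=n\ge2$ and let $U$ be the unit ball of $\ell^r$, $2\le r<\infty$. For every stable $A$, $h$ is admissible if and only if $\int_0^\infty h^{-\min\{r-1,2\}}ds=\infty$. Thus every value in $[\frac12,1]$ is a critical exponent, and no convex body does better than the Euclidean ball.

\smallskip
(v) The words ``almost every'' cannot be removed from (iii). For a planar stadium and $A=-\mu I$ one has $\alpha_*=\frac34$, whereas \eqref{formula} would give $\frac12$ (Theorem \ref{stadium}).

\smallskip
Statements (ii)--(iv) are collected in Corollary \ref{main}. Our existence statements are over $\sU$, and the optimal control need not be square integrable. Our non-existence statements hold both over $\sU$ and over $\sU\cap L^2$, which is a control set of the type used in \cite[Section 6]{HYZ}.

The function $\omega$ arises as follows. A competitor beats an extremal by keeping the product of the costate and the state deviation positive and away from zero at {\it all} late times. If the costate has size $h$, this takes a control deviation of size $1/h$. Such a deviation costs $h^{-2}$ through the quadratic term, and about $h\,\delta(1/h)$ because $\partial U$ is curved. The competitor can afford it when the sum $\omega(1/h)$ is integrable.

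Two ingredients are standard. The identity \eqref{identity} underlies the usual sufficient conditions for convex problems (\cite{CHL}; see also \cite{Be}). The integral formula for the costate in Proposition \ref{candidate} is a special case of that of Aseev--Kryazhimskii \cite{AK} and Aseev--Veliov \cite{AV}. The sufficient conditions assume that a boundary term at infinity has a favorable sign, and our task is to decide when this term can be exploited. It is omitted in the proof of \cite[Theorem 6.1]{HYZ}, and Example \ref{square} shows that this theorem, as stated in the preprint, needs a further hypothesis. We know of no earlier result relating existence thresholds for overtaking criteria to the modulus of convexity.

Section 2 contains the preliminaries and Section 3 treats the scalar case. The counterexamples are constructed in Section 4, and the matching existence theorems are proved in Section 5. Section 6 lists what remains open.

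\section{Preliminary Results}

The letters $c$ and $C$ denote positive constants that may change from line to line. By (H), every state trajectory is bounded and Lipschitz. Every growth function satisfies, for some $k$,
\begin{equation}\label{moderate}
h(s+t)\le C(1+t)^kh(s),\qquad s,t\ge0 .
\end{equation}
A vector $N$ is an {\it inner normal} of $U$ at $a\in U$ if $\ip N{b-a}\ge0$ for all $b\in U$. Equivalently, $a=\Pi_U(a-N)$, where $\Pi_U$ is the nearest point projection. The ball of radius $\delta(|b-a|)$ about $(a+b)/2$ lies in $U$, so an inner normal at $a$ satisfies
\begin{equation}\label{normal}
\ip N{b-a}\ge2|N|\,\delta(|b-a|)\qquad\forall b\in U .
\end{equation}
Shrinking a chord about its midpoint shows that $\delta$ is nondecreasing.

For $0<\e\le D$, take a chord at which $\delta(\e)$ is attained, with unit direction $\tau$. Let $a$ be a boundary point nearest to its midpoint. The midpoint equals $a+\delta(\e)\nu$ for a unit inner normal $\nu$ at $a$. Hence
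\begin{equation}\label{chord}
a+\delta(\e)\nu\pm\frac\e2\tau\in U,\qquad|\ip\nu\tau|\le\frac{2\delta(\e)}\e .
\end{equation}
We call $(a,\nu,\tau)$ a {\it flattest chord} of length $\e$.

The first estimate in the next lemma is known \cite{BR}. The second is the version for convex bodies of an inequality of Figiel \cite{F} for norms.

\begin{lemma}\label{modulus}
Let $m\ge2$. For $0\le\e\le D$ and $0\le t\le1$,
\begin{equation}\label{figiel}
\delta(\e)\le C\e^2,\qquad\delta(t\e)\le Ct^2\delta(\e).
\end{equation}
In particular, $\e^2\le\omega(\e)\le C\e$, and $\omega(\e')\le C\omega(\e)$ whenever $0<\e'\le\e\le D$.
\end{lemma}

\begin{proof}
Take a ball of radius $R>0$ in $U$ that touches $\partial U$. Its chords parallel to the tangent plane give $\delta(\e)\le\e^2/(4R)$ for $\e\le2R$. As $\delta$ is bounded, the first estimate follows. It implies the second when $\delta(\e)>\e/4$.

Let $\e>0$ and $\delta(\e)\le\e/4$, and take $(a,\nu,\tau)$ as in \eqref{chord}, with midpoint $z=a+\delta(\e)\nu$. The function
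\[
\varphi(t)=\max\{y\ge0\mid z+t\tau-y\nu\in U\},\qquad|t|\le\e/2,
\]
is concave and nonnegative, and $\varphi(0)=\delta(\e)$. Fix an integer $k\ge1$. For $|j|\le k$ put $t_j=j\e/(2k)$ and $b_j=z+t_j\tau-\varphi(t_j)\nu\in\partial U$. The numbers $\Delta_j=2\varphi(t_j)-\varphi(t_{j-1})-\varphi(t_{j+1})\ge0$ satisfy
\[
\sum_{|j|<k}(k-|j|)\Delta_j=2\varphi(0)-\varphi(\e/2)-\varphi(-\e/2)\le2\delta(\e).
\]
The weights add up to $k^2$, so $\Delta_j\le2\delta(\e)/k^2$ for some $j$. Since $|\ip\nu\tau|\le\frac12$, the chord $[b_{j-1},b_{j+1}]$ has length at least $\e/(2k)$. Its midpoint is at distance $\Delta_j/2$ from $b_j$. Thus $\delta(\e/(2k))\le\delta(\e)/k^2$, and monotonicity gives $\delta(t\e)\le16t^2\delta(\e)$ for $0\le t\le1$.
\end{proof}

Let $\bar u\in\sU$ have trajectory $\bar X$. Let $p$ be any solution of the adjoint equation below, and define $N$:
\begin{equation}\label{adjoint}
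-\dot p=A^\top p+Q\bar X+S^\top\bar u+q,\qquad N=\bar u+S\bar X+B^\top p .
\end{equation}
For another control $u=\bar u+v$, we always denote by $\xi$ the state deviation:
\[
\dot\xi=A\xi+Bv,\qquad\xi(0)=0 .
\]
If $v\in L^2$, then $\|\xi\|_{L^2}\le C\|v\|_{L^2}$ and $\xi(s)\to0$. Expanding the cost and differentiating $\ip p\xi$ gives
\begin{equation}\label{identity}
J_T(u)-J_T(\bar u)=\int_0^T\big[g_0(\xi,v)+2\ip Nv\big]ds-2\ip{p(T)}{\xi(T)} .
\end{equation}
We call $(\bar u,p)$ an {\it extremal} if $N(s)$ is an inner normal of $U$ at $\bar u(s)$ for almost all $s$, that is, if $\bar u=\Pi_U(-S\bar X-B^\top p)$. Both terms under the integral in \eqref{identity} are then nonnegative. We shall also use the fact that, for bounded $v$ and any constant $C$,
\begin{equation}\label{harmless}
\liminf_{T\to\infty}\Big[\kappa\int_0^T|v|^2ds-C|\xi(T)|\Big]\ge0 .
\end{equation}
Indeed, $\xi$ is bounded, and it tends to zero if the integral converges.

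\begin{proposition}\label{candidate}
{\rm(i)} Let $q\in L^1_{loc}$ and let $p_0$ solve $-\dot p_0=A^\top p_0+q$. For each $x$ there is exactly one extremal $(\bar u,p)$ with $p-p_0$ bounded.

{\rm(ii)} Let $q=O(h)$ for a growth function $h$. For each $x$ there is exactly one extremal $(\bar u,p)$ with $p=O(h)$. No control other than $\bar u$ is weakly overtaking optimal over $\sU$ or over $\sU\cap L^2$.
\end{proposition}

\begin{proof}
(i) The functional $J_k(u)+2\ip{p_0(k)}{X(k)}$ is convex and continuous, so it has a minimizer $u_k$ among $U$-valued controls on $[0,k]$. Let $X_k$ be its trajectory, and let $p_k,N_k$ be given by \eqref{adjoint} with $p_k(k)=p_0(k)$. By \eqref{identity}, $\int_0^k[g_0(\xi,v)+2\ip{N_k}v]ds\ge0$ for all feasible $v$. Take $v=\lambda(b-u_k){\bf1}_E$ with $b\in U$ and $E$ measurable, divide by $\lambda$, and let $\lambda\downarrow0$. Using a countable dense set of points $b$, we get $u_k=\Pi_U(-SX_k-B^\top p_k)$ almost everywhere. The functions $X_k$ and
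\[
p_k(s)-p_0(s)=\int_s^ke^{A^\top(t-s)}(QX_k+S^\top u_k)\,dt
\]
are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly, and then so does $u_k$. The limit is the required extremal.

Let $(\bar u,p)$ and $(\bar u+v,p')$ be two such extremals. Adding \eqref{identity} to the same identity with the roles exchanged gives
\[
\kappa\int_0^T|v|^2ds\le\ip{p(T)-p'(T)}{\xi(T)} .
\]
The right side is bounded, so $v\in L^2$. It therefore tends to zero, and $v=0$. Then $p-p'$ is a bounded solution of $-\dot y=A^\top y$, and hence vanishes.

(ii) By \eqref{moderate}, $p_0(s)=\int_s^\infty e^{A^\top(t-s)}q(t)dt$ is $O(h)$. For any $\bar u\in\sU$, the only solution of \eqref{adjoint} of polynomial growth is
\[
p(s)=p_0(s)+\int_s^\infty e^{A^\top(t-s)}(Q\bar X+S^\top\bar u)\,dt ,
\]
and $p-p_0$ is bounded. So the first claim follows from (i). Now let $\bar u$ be weakly overtaking optimal over either class, and take this $p$. For $v=\lambda(b-\bar u){\bf1}_E$ with $E$ bounded, $\xi$ decays exponentially, and the last term of \eqref{identity} tends to zero. Letting $\lambda\downarrow0$ as before shows that $(\bar u,p)$ is an extremal.
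\end{proof}

The next lemma is used in all our proofs of weak overtaking optimality. Dividing by the square of an accumulated energy is a device familiar from Liouville type theorems.

\begin{lemma}\label{winner}
Let $(\bar u,p)$ be an extremal, and let $u=\bar u+v\in\sU$ satisfy $\limsup_T[J_T(u)-J_T(\bar u)]<0$. Put
\[
L(s)=1+\int_0^s\big[|v|^2+\ip Nv\big]dt,\qquad w=\frac{|v|}L,\qquad\rho(s)=\int_0^se^{-\mu(s-t)}w(t)\,dt .
\]
Then
\begin{equation}\label{win1}
\int_0^\infty\Big[w^2+\frac{\ip Nv}{L^2}\Big]ds\le1,\qquad\rho\in L^2,\qquad\rho(s)\to0,\qquad|\xi|\le CL\rho ,
\end{equation}
and for all large $s$,
\begin{equation}\label{win2}
\ip p\xi\ge cL,\qquad|p|\,\rho\ge c .
\end{equation}
In particular, $|p(s)|\to\infty$.
\end{lemma}

\begin{proof}
The integrand in \eqref{win1} is $\dot L/L^2$, which gives the first claim. The next two follow from $w\in L^2$. The bound on $\xi$ follows from the variation of constants formula, because $L$ is nondecreasing. By \eqref{identity}, there is $\e_0>0$ such that for large $s$,
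\[
2\ip{p(s)}{\xi(s)}\ge\e_0+\int_0^s\big[\kappa|v|^2+2\ip Nv\big]dt .
\]
Together with $|\xi|\le CL\rho$, this gives \eqref{win2}.
\end{proof}

We close the section with the simplest way of exploiting the boundary term. From now on, $\chi$ is the continuous $4$-periodic function that equals $1$ on $[0,1]$, equals $0$ on $[2,3]$, and is affine on $[1,2]$ and $[3,4]$.

\begin{example}\label{square}
Let $n=m=2$, $A=-2I$, $B=Q=I$, $S=0$, $U=[0,1]^2$ and $x=0$. With $h(s)=(1+s)^\alpha$ and $\alpha>\frac12$, put
\[
p=h\,(\chi,\,1-\chi)^\top,\qquad q=2p-\dot p .
\]
Then $(0,p)$ is an extremal, with $N=p$. Let $v=0$ before a time $T_0$, and afterwards let
\[
v=h^{-1}\big({\bf1}_{\{\chi=0\}},\,{\bf1}_{\{\chi=1\}}\big)^\top .
\]
Then $\ip Nv=0$. Every interval of length $5$ contains a unit interval on which $\chi=0$ and one on which $\chi=1$. So both components of $\xi(s)$ are at least $e^{-10}/h(s)$ for $s\ge T_0+5$. By \eqref{identity},
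\[
J_T(v)-J_T(0)\le2\int_{T_0}^\infty h^{-2}ds-2e^{-10},\qquad T\ge T_0+5 .
\]
The right side is negative for large $T_0$. By Proposition \ref{candidate}, there is no weakly overtaking optimal control over $\sU$ or over $\sU\cap L^2$.

Yet the hypotheses of \cite[Theorem 6.1]{HYZ} hold for $\bar u=0$ over $\sU\cap L^2$. In the notation used there, $\widehat\rho=p$ is an extended inner normal at $0$, one takes $\widehat\rho_0=0$, and the contraction constant is $3/16$. The proof of that theorem replaces an integral over $[s,T]$ by one over $[s,\infty)$, which discards the term $\ip{p(T)}{\xi(T)}$.
\end{example}

\section{The Scalar Case}

In Example \ref{square}, one coordinate sustains the boundary term while the other is replenished. A single coordinate cannot do both jobs, however fast $q$ grows.

\begin{theorem}\label{scalar}
Let {\rm(H)} hold with $n=1$. Then Problem (LQ) has a weakly overtaking optimal control for every $x$ and every $q\in L^1_{loc}(0,\infty;\R)$.
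\end{theorem}

\begin{proof}
We may take $A=-\mu$ and $B=1$. Put $G(s)=\int_0^se^{-\mu t}q(t)dt$.

{\it Case 1: $G$ is bounded.} Let $G_*$ be a cluster value of $G$ at infinity. Apply Proposition \ref{candidate}(i) with $p_0=e^{\mu s}(G_*-G)$. The resulting extremal satisfies $|N-p_0|\le K$ for some $K$. Suppose that it is beaten by a control $u$ as in Lemma \ref{winner}. Then $|p|\to\infty$, and by symmetry we may assume that $p\to+\infty$. On some interval $[s_0,\infty)$ we have $N\ge p_0-K>0$, and hence $v\ge0$.

The function $f=e^{-\mu s}(p_0-K)$ is positive and continuous there, with lower limit zero. Choose $T_j\to\infty$ with $f(T_j)=\min_{[s_0,T_j]}f\to0$. Then
\[
\int_{s_0}^{T_j}Nv\,ds\ge f(T_j)\int_{s_0}^{T_j}e^{\mu s}v\,ds=\big(p_0(T_j)-K\big)\xi(T_j)+o(1).
\]
Now \eqref{identity} gives
\[
J_{T_j}(u)-J_{T_j}(\bar u)\ge\kappa\int_0^{T_j}v^2ds-C|\xi(T_j)|+o(1).
\]
By \eqref{harmless}, this contradicts the choice of $u$.

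{\it Case 2: $G$ is unbounded.} By symmetry, assume that $\sup G=\infty$. Take $\bar u\equiv\min U$. For any other control, $v\ge0$, $\xi\ge0$ and $\mu\int_0^T\xi\,ds\le\int_0^Tv\,ds$. Since $g_0$ is Lipschitz on bounded sets, there is $K$ such that, with $f=G+Ke^{-\mu s}$,
\[
\tfrac12\big[J_T(u)-J_T(\bar u)\big]\ge\int_0^T(q\xi-Kv)\,ds=\int_0^T\big[f(T)-f(s)\big]e^{\mu s}v(s)\,ds-K\xi(T).
\]
Choose $T_j\to\infty$ with $f(T_j)=\max_{[0,T_j]}f\to\infty$. Unless $v=0$ almost everywhere, the right side tends to $+\infty$ along $T_j$. Thus $\bar u$ is weakly overtaking optimal.
\end{proof}

\section{Non-Existence of Weakly Overtaking Optimal Controls}

We design the costate and the competitor first, and read off $q$ afterwards. Given a growth function $h$, a {\it scheme} is a pair $(P,v)$, with $P:[0,\infty)\to\R^n$ locally Lipschitz and $v$ measurable, such that
\[
|P|+|\dot P|=O(h),\qquad\Pi_U(-B^\top P)+v\in\sU .
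\]
We put $\bar u=\Pi_U(-B^\top P)$ and $N=\bar u+B^\top P$. The {\it expense} of the scheme is
\[
\cE=\int_0^\infty\big[|v|^2+\ip Nv\big]ds .
\]

\begin{lemma}\label{scheme}
There is $K>0$, depending only on $A,B,Q,S$, with the following property. If a scheme satisfies $\liminf_s\ip P\xi>K\cE$, then for every $x$ there is $q=O(h)$ for which no weakly overtaking optimal control exists. If it satisfies $\limsup_s\ip P\xi>K\cE$, the same is true of overtaking optimal controls. Both conclusions hold over $\sU$ and over $\sU\cap L^2$.
\end{lemma}

\begin{proof}
Let $\bar X$ be the trajectory of $\bar u$ from $x$. Put $p=P-B(B^\top B)^{-1}S\bar X$, and define $q$ by \eqref{adjoint}. Then $p$ and $q$ are $O(h)$, the two definitions of $N$ agree, and $(\bar u,p)$ is an extremal. By Proposition \ref{candidate}(ii), $\bar u$ is the only candidate.

Since $\cE<\infty$, we have $v\in L^2$, so $\ip{p-P}\xi\to0$. The integral in \eqref{identity} is at most $2K\cE$ for a suitable $K$. Hence
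\[
J_T(\bar u+v)-J_T(\bar u)\le2K\cE-2\ip{P(T)}{\xi(T)}+o(1),
\]
which rules out $\bar u$. Note that $\bar u+v\in L^2$ if $\bar u\in L^2$.
\end{proof}

Thus $h$ is not admissible if there are schemes of arbitrarily small expense for which $\liminf\ip P\xi$ is at least a fixed positive number. Fix an interior point $a_0$ of $U$ and put $P^0=-B(B^\top B)^{-1}a_0$. While $P=P^0$, we have $\bar u=a_0$ and $N=0$, and every small $v$ is feasible.

\begin{proposition}\label{strong}
Let {\rm(H)} hold. An overtaking optimal control over $\sU$ exists for every $x$ and every $q=O(h)$ if and only if the growth function $h$ is bounded.
\end{proposition}

\begin{proof}
If $h$ is bounded, the extremal of Proposition \ref{candidate}(ii) is overtaking optimal, by \eqref{identity} and \eqref{harmless}.

Otherwise, choose $t_k\ge1$ with $t_{k+1}\ge t_k+3$ and $h(t_k)\ge3^k$. Fix a small $v_0\ne0$. Let $v=\pm2^{-k}v_0$ on $[t_k-1,t_k]$ and $v=0$ elsewhere. Since $\int_1^2e^{At}dt$ is invertible, the signs can be chosen successively so that $|\xi(t_k+1)|\ge c2^{-k}$. Let $P=P^0$ outside the intervals $(t_k,t_k+2)$. On these intervals interpolate linearly, with
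\[
P(t_k+1)=P^0+3^k\frac{\xi(t_k+1)}{|\xi(t_k+1)|}.
\]
This scheme has finite expense, and $\limsup\ip P\xi=\infty$.
\end{proof}

\begin{theorem}\label{under}
Let {\rm(H)} hold with $m<n$. A growth function with $\int_0^\infty h^{-2}ds<\infty$ is not admissible.
\end{theorem}

\begin{proof}
By controllability, the range of $B$ is not invariant under $A^{-1}$. So there are $\eta\in\ker B^\top$ and $v_0\in\R^m$ with $-\ip\eta{A^{-1}Bv_0}=1$. The function
\[
H(s)=\frac1{1+s}\int_{1+s}^{2+2s}h(t)\,dt
\]
satisfies $h\le H\le Ch$, $|\dot H|\le CH/(1+s)$ and $H\to\infty$. Take $P=P^0+H\eta$, so that $\bar u=a_0$ and $N=0$. Take $v=H^{-1}v_0{\bf1}_{[T_0,\infty)}$ with $T_0$ large. For $s\ge T_0$, the function $Y=H\xi$ solves
\[
\dot Y=\big(A+(\dot H/H)I\big)Y+Bv_0 .
\]
Hence $Y\to-A^{-1}Bv_0$ and $\ip P\xi\to1$. The expense tends to zero as $T_0\to\infty$.
\end{proof}

For the rest of this section, $m=n\ge2$ and $B=I$. A large costate now forces $\bar u$ onto $\partial U$, where only nearly tangential deviations are cheap. If $\nu$ is a unit inner normal at $a$ and $H\ge0$, then
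\begin{equation}\label{push}
P=H\nu-a\qquad\Longrightarrow\qquad\bar u=a,\quad N=H\nu .
\end{equation}
For $2\le r\le3$, consider the following property of $U$.

\medskip
{\bf(F$_r$)} There are finitely many points $a_i\in\partial U$, with unit inner normals $\nu_i$, and constants $c_1,C_1>0$, such that $\max_i\ip{\nu_i}z\ge c_1|z|$ for all $z\in\R^n$, and
\[
a_i+d+C_1|d|^r\nu_i\in U\qquad\text{whenever }d\perp\nu_i,\ |d|\le c_1 .
\]

\begin{lemma}\label{flat}
Every convex body satisfies {\rm(F$_2$)}. A polytope satisfies {\rm(F$_3$)}. The unit ball of $\ell^r$, $2\le r<\infty$, satisfies {\rm(F$_{\min\{r,3\}}$)}.
\end{lemma}

\begin{proof}
Let $U$ contain the ball of radius $2R$ about $a_0$, and let $z$ be a unit vector. Take the largest $t$ for which the ball of radius $R$ about $a_0-tz$ lies in $U$. This ball touches $\partial U$ at a point $a=a_0-tz-R\nu$, where $\nu$ is a unit inner normal at $a$. It contains $a+d+R^{-1}|d|^2\nu$ whenever $d\perp\nu$ and $|d|\le R$. Moreover $\ip\nu{a_0-a}\ge2R$, so $\ip\nu z>0$. By compactness of the unit sphere, finitely many such points give (F$_2$).

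For a polytope, take one relative interior point of each facet. For the $\ell^r$-ball, take the points $\pm e_i$, and use $(1-t)^r+\|d\|_r^r\le1-t+|d|^r$ for $0\le t\le1$.
\end{proof}

The next lemma is the main construction. It moves the state deviation between essentially arbitrary non-zero positions, without letting the boundary term drop at any moment.

\begin{lemma}\label{steer}
Assume {\rm(F$_r$)} and let $\Lambda\ge1$. There are $\theta_0\in(0,\frac17]$ and $C_2>0$ with the following property. Let
\[
0<\theta\le\theta_0,\qquad0<\e\le\theta^2,\qquad\Lambda^{-1}\le|z|,|z'|\le\Lambda,\qquad s'=s+7\theta,\qquad\xi(s)=\e z .
\]
Then there is $v$ on $[s,s']$ with $|\xi(s')-\e z'|\le C_2\theta\e$, for which the following holds. Any two vectors $P_-,P_+$ with $\ip{P_-}{\xi(s)}\ge1$ and $\ip{P_+}{\xi(s')}\ge1$ can be joined by a Lipschitz path $P$ on $[s,s']$ such that $\Pi_U(-P)+v\in U$ and
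\[
\ip P\xi\ge1,\qquad|P|+|\dot P|\le\frac{C_2}\theta\Big(\frac1\e+|P_-|+|P_+|\Big),\qquad\int_s^{s'}\big[|v|^2+\ip Nv\big]dt\le C_2\Big(\frac\e\theta\Big)^{r-1}.
\]
\end{lemma}

\begin{proof}
The constants below depend only on $A$, $U$, $\Lambda$ and the data in (F$_r$). Among the pairs in (F$_r$), choose $(a^1,\nu^1)$ and $(a^3,\nu^3)$ with $\ip{\nu^1}z\ge c$ and $\ip{\nu^3}{z'}\ge c$. Let $\Gamma_1$ and $\Gamma_3$ be the hyperplanes through $z$ and $z'$ with these normals.

If $\nu^1$ and $\nu^3$ are not parallel, put $(a^2,\nu^2)=(a^1,\nu^1)$ and $\Gamma_2=\Gamma_1$. Otherwise, choose a pair $(a^2,\nu^2)$ with $\nu^2$ not parallel to them, and put $\Gamma_2=\{y\mid\ip{\nu^2}y=1\}$. This is possible because the normals span $\R^n$ and $n\ge2$. As there are finitely many normals, in both cases we find $z_1\in\Gamma_1\cap\Gamma_2$ and $z_2\in\Gamma_2\cap\Gamma_3$ of norm at most $C$. With $z_0=z$ and $z_3=z'$,
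\[
\ip{\nu^j}{z_{j-1}}=\ip{\nu^j}{z_j}\ge c,\qquad j=1,2,3 .
\]

Split $[s,s']$ into seven intervals of length $\theta$. On the odd ones put $v=0$. On the $2j$-th one put
\[
v=d_j+C_1|d_j|^r\nu^j,\qquad d_j=\frac\e\theta(z_j-z_{j-1}),\qquad P=\frac{C_3}\e\,\nu^j-a^j ,
\]
where $C_3$ is chosen below. We have $d_j\perp\nu^j$ and $|d_j|\le C\e/\theta\le C\theta$. So $v$ is feasible for small $\theta_0$, by \eqref{push} and (F$_r$).

Without the drift $A\xi$ and the terms $C_1|d_j|^r\nu^j$, the point $\xi/\e$ would run from $z_{j-1}$ to $z_j$ during the $2j$-th interval, and would rest during the odd ones. The drift changes it by at most $C\theta$. The other terms change it by at most $C\theta(\e/\theta)^2/\e\le C\theta$. This proves the estimate for $\xi(s')$. For small $\theta_0$ it also gives $\ip{\nu^j}\xi\ge c\e$ on the $2j$-th interval. Hence $\ip P\xi\ge1$ there, if $C_3$ is large enough. By \eqref{push}, the expense is at most
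\[
C\theta\Big[\Big(\frac\e\theta\Big)^2+\frac1\e\Big(\frac\e\theta\Big)^r\Big]\le C\Big(\frac\e\theta\Big)^{r-1}.
\]

It remains to define $P$ on an odd interval $[t_0,t_1]$. Its values at the two ends are prescribed and satisfy $\ip P\xi\ge1$. Put
\[
P(t)=\frac{t_1-t}\theta\,e^{A^\top(t_0-t)}P(t_0)+\frac{t-t_0}\theta\,e^{A^\top(t_1-t)}P(t_1).
\]
Since $\dot\xi=A\xi$ on this interval, $\ip{P(t)}{\xi(t)}$ is a convex combination of its two end values. The bound on $|P|+|\dot P|$ follows from the formula.
\end{proof}

Schemes will be started as follows. Let $T_0\ge2$, and let a small vector $y$ and a value $P(T_0)$ be given. Put $P=P^0$ on $[0,T_0-1]$, and let $P$ be affine on $[T_0-1,T_0]$. Put $v(s)=e^{A(s-T_0)}y$ on $[T_0-2,T_0-1]$, and $v=0$ on the rest of $[0,T_0]$. This produces $\xi(T_0)=y$ at an expense of at most $C|y|^2$.

\begin{theorem}\label{universal}
Let {\rm(H)} hold with $m=n\ge2$. If $U$ satisfies {\rm(F$_r$)}, then a growth function with $\int_0^\infty h^{1-r}ds<\infty$ is not admissible. In particular, for every convex body $U$, a growth function with $\int_0^\infty h^{-1}ds<\infty$ is not admissible.
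\end{theorem}

\begin{proof}
Take $\Lambda=2\sup_sh(s+1)/h(s)$ in Lemma \ref{steer}, and fix $\theta\le\theta_0$ with $C_2\theta\le\frac12$. Let $s_j=T_0+7\theta j$ and $\e_j=1/h(s_j)$. Since $h\to\infty$, we have $\e_j\le\theta^2$ for large $T_0$. We arrange that
\[
|\xi(s_j)-\e_je_1|\le\frac{\e_j}2,\qquad P(s_j)=\frac2{\e_j}\,e_1,
\]
so that $\ip{P(s_j)}{\xi(s_j)}\ge1$. For $j=0$, use the start described above. To pass from $s_j$ to $s_{j+1}$, use Lemma \ref{steer} with $\e=\e_{j+1}$, $z=\xi(s_j)/\e$ and $z'=e_1$. The result is a scheme with $\ip P\xi\ge1$ on $[T_0,\infty)$ and
\[
\cE\le C\e_0^2+C\sum_{j\ge1}\e_j^{r-1}\le Ch(T_0)^{-2}+C\int_{T_0}^\infty h^{1-r}ds .
\]
This tends to zero as $T_0\to\infty$.
\end{proof}

Property (F$_r$) asks for flatness at several points and in all tangent directions. A small modulus of convexity provides only one flat chord at each scale, and its position may change with the scale. This is enough when the drift turns a deviation along the chord into a normal one.

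\begin{theorem}\label{chords}
Let {\rm(H)} hold with $m=n\ge2$.

{\rm(i)} If $n=2$, $A$ has non-real eigenvalues, and the growth function $h$ violates \eqref{test}, then $h$ is not admissible.

{\rm(ii)} There is a Lebesgue null set of matrices, depending only on $U$, such that for stable $A$ outside it, $(1+s)^\alpha$ is not admissible when $\alpha\min\{r(U)-1,2\}>1$.
\end{theorem}

\begin{proof}
Throughout, $k$ is large. Let $\e_k=2^{-k}$, and let $(a_k,\nu_k,\tau_k)$ be a flattest chord of length $\e_k$.

{\it Step 1.} We find numbers $\sigma_k\in(0,1]$, either constant or equal to $k^{-2}$, and times $t_k$, such that
\begin{equation}\label{times}
|\ip{\nu_k}{A^{-1}\tau_k}|\ge\sigma_k,\quad t_{k+1}\ge t_k+2,\quad h(t_k)\ge\frac c{\e_k\sigma_k^2},\quad\sum_k(t_{k+1}-t_k)\frac{\omega(\e_k)}{\sigma_k}<\infty .
\end{equation}

In case (i), $A^{-1}$ has no real eigenvector, so $\ip\nu{A^{-1}\tau}\ne0$ for all orthonormal pairs $(\nu,\tau)$ in the plane. By \eqref{chord} and \eqref{figiel}, $\ip{\nu_k}{\tau_k}\to0$. By compactness, $\sigma_k$ can be taken constant. Let $c_0\in(0,D]$ be such that $\omega(c_0/h)$ is integrable. Then $h\to\infty$. Let $t_k'$ be the first time at which $h=c_02^{k-1}$, and put $t_k=t_k'+2k$. On $[t_k',t_{k+1}']$ we have $\e_k\le c_0/h$, and so $\omega(\e_k)\le C\omega(c_0/h)$. Since also $\sum\omega(\e_k)<\infty$, \eqref{times} follows.

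In case (ii), the linear functional $G\mapsto\ip{\nu_k}{G\tau_k}$ on $\R^{n\times n}$ has Euclidean norm one. In any fixed ball, the set where its absolute value is below $k^{-2}$ has measure at most $Ck^{-2}$. Inversion preserves null sets, so by the Borel--Cantelli lemma we can take $\sigma_k=k^{-2}$ for almost every $A$. Choose $0<\alpha'<\alpha$ and $\gamma'<\min\{r(U)-1,2\}$ with $\alpha'\gamma'>1$. Then $\omega(\e_k)\le\e_k^{\gamma'}$, and $t_k=2^{k/\alpha'}$ satisfies \eqref{times} for $h=(1+s)^\alpha$.

{\it Step 2.} Choose the sign of $\tau_k$ so that $-\ip{\nu_k}{A^{-1}\tau_k}\ge\sigma_k$, and put
\[
v_k=\delta(\e_k)\nu_k+\frac{\e_k}2\tau_k,\qquad\xi_k=-A^{-1}v_k,\qquad P_k=\frac8{\sigma_k\e_k}\,\nu_k-a_k .
\]
Since $\delta(\e_k)\le C\e_k^2$, we have $c\e_k\le|\xi_k|\le C\e_k$ and $\ip{\nu_k}{\xi_k}\ge\frac38\sigma_k\e_k$. Suppose that
\begin{equation}\label{entry}
|\xi(t_k)-\xi_k|\le\frac{\sigma_k\e_k}{8M},
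\end{equation}
and use the constant values $v=v_k$, $P=P_k$ from time $t_k$ on. They are feasible by \eqref{chord} and \eqref{push}. As $\xi_k$ is the equilibrium for $v_k$, we keep
\[
|\xi-\xi_k|\le\frac{\sigma_k\e_k}8\le\frac{|\xi_k|}3,\qquad\ip{P_k}\xi\ge2-C\e_k\ge1 .
\]
By \eqref{chord}, $\ip{\nu_k}{v_k}\le2\delta(\e_k)$. So the expense per unit time is at most $16\,\omega(\e_k)/\sigma_k$.

{\it Step 3.} Stop at time $t_{k+1}-7\theta$, where $\theta=c_2\sigma_{k+1}$. Apply Lemma \ref{steer} with $r=2$, $\e=\e_{k+1}$, $\e z'=\xi_{k+1}$, $P_-=P_k$ and $P_+=P_{k+1}$. By Step 2, $\Lambda$ can be chosen independently of $k$. For a small fixed $c_2$, we obtain \eqref{entry} for $k+1$, and hence the required inequality $\ip{P_{k+1}}{\xi(t_{k+1})}\ge1$. The expense of this transition is at most $C\e_k/\sigma_k$. On $[t_k,t_{k+1}]$,
\[
|P|+|\dot P|\le\frac C{\e_k\sigma_k^2}\le Ch(t_k)\le Ch .
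\]

Finally, start at $T_0=t_{k_0}$ with $\xi(T_0)=\xi_{k_0}$ and $P(T_0)=P_{k_0}$. We obtain a scheme with $\ip P\xi\ge1$ on $[T_0,\infty)$ and
\[
\cE\le C\e_{k_0}^2+C\sum_{k\ge k_0}\frac{(t_{k+1}-t_k)\,\omega(\e_k)+\e_k}{\sigma_k}.
\]
By \eqref{times}, this tends to zero as $k_0\to\infty$.
\end{proof}

\section{Existence of Weakly Overtaking Optimal Controls}

We now prove existence results that match the constructions above. One point needs care. The curvature penalty \eqref{normal} is weak where the costate is small, and $q=O(h)$ bounds the costate only from above. The missing lower bound is supplied by the competitor itself, through \eqref{win2}.

\begin{theorem}\label{exist}
Let {\rm(H)} hold and let $h$ be a growth function. Suppose that $\int_0^\infty h^{-2}ds=\infty$, or that $m=n\ge2$ and \eqref{test} holds. Then for every $x$ and every $q=O(h)$, Problem (LQ) has exactly one weakly overtaking optimal control.
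\end{theorem}

\begin{proof}
Take the extremal of Proposition \ref{candidate}(ii), and suppose that it is not weakly overtaking optimal. We use the notation of Lemma \ref{winner}. Since $p=O(h)$, \eqref{win2} gives $\rho\ge c/h$ for large $s$. As $\rho\in L^2$, we get $\int_0^\infty h^{-2}ds<\infty$. This settles the first case.

In the second case $B=I$, so $N-p$ is bounded. By \eqref{win2}, $|N|\ge c/\rho$ for large $s$. By \eqref{normal}, and by \eqref{figiel} with $t=1/L$,
\[
\frac{\ip Nv}{L^2}\ge\frac{2|N|\,\delta(|v|)}{L^2}\ge c\,\frac{\delta(w)}\rho .
\]
Thus $\delta(w)/\rho$ is integrable near infinity, by \eqref{win1}.

Put $y=\mu\rho/2$, so that $0<y\le D$ for large $s$. We have
\[
\delta(w)\ge c\,(w-y)\frac{\delta(y)}y .
\]
This is trivial if $w\le y$, and it follows from \eqref{figiel} with $t=y/w$ otherwise. Since $w=\dot\rho+\mu\rho$, division by $\rho$ gives
\[
\frac{\delta(w)}\rho\ge c\Big[\frac{\delta(y)}{y^2}\,\dot y+\frac\mu2\,\frac{\delta(y)}y\Big].
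\]
The integral of the first term in brackets over $[s_0,T]$ equals $\int_{y(s_0)}^{y(T)}\delta(t)t^{-2}dt$. It is bounded in $T$, by \eqref{figiel}. Hence $\delta(y)/y$ is integrable near infinity. So is $y^2$, and therefore so is $\omega(y)$.

Finally, $y\ge c/h$ for large $s$, with some $c\in(0,D]$. Lemma \ref{modulus} gives $\omega(c/h)\le C\omega(y)$, which contradicts \eqref{test}. Uniqueness is part of Proposition \ref{candidate}.
\end{proof}

\begin{corollary}\label{main}
Let {\rm(H)} hold with $n\ge2$, and let $h$ be a growth function.

{\rm(i)} For $h$ to be admissible, $\int_0^\infty h^{-2}ds=\infty$ is sufficient and $\int_0^\infty h^{-1}ds=\infty$ is necessary.

{\rm(ii)} If $m<n$, or if $U$ is a polytope, then $h$ is admissible if and only if $\int_0^\infty h^{-2}ds=\infty$.

{\rm(iii)} If $m=n$ and $U$ is the unit ball of $\ell^r$, $2\le r<\infty$, then $h$ is admissible if and only if $\int_0^\infty h^{-\min\{r-1,2\}}ds=\infty$.

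{\rm(iv)} If $m=n=2$ and $A$ has non-real eigenvalues, then $h$ is admissible if and only if \eqref{test} holds.

{\rm(v)} If $m=n$, then $\alpha_*\ge1/\min\{r(U)-1,2\}$. For each $U$, equality holds for almost every stable $A$.
\end{corollary}

\begin{proof}
Parts (i), (ii) and (iv) combine Theorem \ref{exist} with Theorems \ref{under}, \ref{universal}, \ref{chords}(i) and Lemma \ref{flat}. So does (iii), since the $\ell^r$-ball has $\delta(\e)\ge c\e^r$ by Clarkson's inequality \cite{C} and the equivalence of norms on $\R^n$.

For (v), let $\gamma=\min\{r(U)-1,2\}$ and $0<\alpha<1/\gamma$. Choose $\gamma'\in(\gamma,1/\alpha)$. There are $\e_j\to0$ with $\omega(\e_j)\ge\e_j^{\gamma'}$. Fix $c_0\in(0,D]$. By Lemma \ref{modulus}, $\omega(c_0(1+s)^{-\alpha})\ge c\,\omega(\e_j)$ as long as $1+s\le(c_0/\e_j)^{1/\alpha}$. So the integral in \eqref{test} for $h=(1+s)^\alpha$ is at least $c\,\e_j^{\gamma'-1/\alpha}$ for all large $j$, and it diverges. Theorem \ref{exist} gives $\alpha_*\ge1/\gamma$. The reverse inequality for almost every $A$ is Theorem \ref{chords}(ii).
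\end{proof}

Our last result exhibits an exceptional drift matrix. The body below has just one flat direction, and the drift leaves that direction invariant. A competitor must then also use the curved part of the boundary, and the two expenses balance at a new exponent.

\begin{theorem}\label{stadium}
Let {\rm(H)} hold with $m=n=2$, $A=-\mu I$, $B=I$ and
\[
U=\{b+te_2\mid b\in\R^2,\ |b|\le1,\ |t|\le1\}.
\]
Then $r(U)=\infty$, but $\alpha_*=\frac34$.
\end{theorem}

\begin{proof}
The boundary contains a segment, so $r(U)=\infty$. Let $h=(1+s)^\alpha$.

{\it Non-existence for $\alpha>\frac34$.} The vectors $e_1$ and $e_2$ are inner normals at $a_1=-e_1$ and $a_2=-2e_2$, respectively. Put
\[
P=\chi\,(he_1-a_1)+(1-\chi)(h^{2/3}e_2-a_2).
\]
After a time $T_0$, let $v=h^{-2/3}e_2$ where $\chi=1$, and $v=h^{-1}e_1+h^{-2}e_2$ where $\chi=0$. Let $v=0$ at all other times. By \eqref{push}, this is a scheme, with
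\[
\cE\le3\int_{T_0}^\infty h^{-4/3}ds .
\]
As in Example \ref{square}, the two components of $\xi(s)$ are at least $e^{-5\mu}h^{-1}$ and $e^{-5\mu}h^{-2/3}$ for $s\ge T_0+5$. Since $\xi\to0$, we get $\liminf\ip P\xi\ge e^{-5\mu}$. Lemma \ref{scheme} applies for large $T_0$.

{\it Existence for $0<\alpha<\frac34$.} Let $q=O(h)$, and suppose that the extremal of Proposition \ref{candidate}(ii) is beaten. We use Lemma \ref{winner}. Since $N-p$ is bounded and $|\xi|/L\to0$, there is $c_0>0$ such that, for large $s$,
\begin{equation}\label{st1}
\ip N\xi\ge2c_0L,\qquad\frac c\rho\le|N|\le Cs^\alpha,\qquad L\le Cs^\alpha .
\end{equation}
Write $\bar u=\bar b+\bar te_2$ and $u=b+te_2$ measurably, as in the definition of $U$. Put $v^*=b-\bar b$ and $f=t-\bar t$. Since $\bar u$ minimizes $\ip N\cdot$ over $U$, each of its two summands minimizes it over the disc or the segment. Thus, with $N_2=\ip N{e_2}$,
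\begin{equation}\label{st2}
\ip Nv\ge\tfrac12|N|\,|v^*|^2+|N_2|\,|f| .
\end{equation}
Accordingly, $\xi=\xi^*+\zeta e_2$, where $\dot\xi^*=-\mu\xi^*+v^*$ and $\dot\zeta=-\mu\zeta+f$, with zero initial values.

We first show that $\xi^*$ is rarely large enough to matter. Let $w^*=|v^*|/L$. By \eqref{win1}, \eqref{st1} and \eqref{st2}, $(w^*)^2/\rho$ is integrable on some interval $[s_0,\infty)$. H\"older's inequality gives
\[
\int_{s_0}^\infty(w^*)^{4/3}ds\le\Big(\int_{s_0}^\infty\frac{(w^*)^2}\rho\,ds\Big)^{2/3}\Big(\int_{s_0}^\infty\rho^2ds\Big)^{1/3}<\infty .
\]
Put $\rho^*(s)=\int_0^se^{-\mu(s-t)}w^*(t)dt$. Then $|\xi^*|\le L\rho^*$, and both $\rho^*$ and its derivative belong to $L^{4/3}$. Hence
\[
\sum_{j\ge0}\Big(\max_{[j,j+1]}\rho^*\Big)^{4/3}<\infty .
\]
Let $T$ be a large integer. If $\ip N{\xi^*}\ge c_0L$ at a point of $[T,2T]$, then $\rho^*\ge cT^{-\alpha}$ there. So at most $CT^{4\alpha/3}$ of the intervals $[j,j+1]\subset[T,2T]$ contain such a point. Consequently there is an interval $[s_1,s_2]\subset[T,2T]$ free of them, with
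\begin{equation}\label{st3}
s_2-s_1\ge cT^{1-4\alpha/3}.
\end{equation}

On this interval, \eqref{st1} gives $N_2\zeta\ge c_0L$. In particular, $cT^{-\alpha}\le|\zeta|\le C$. By \eqref{st2},
\[
\frac{\dot L}L\ge\frac{|N_2|\,|f|}L\ge c_0\frac{|f|}{|\zeta|}\ge c_0\Big(\mu+\frac d{ds}\log|\zeta|\Big).
\]
Integrating and using $1\le L\le CT^\alpha$, we obtain $s_2-s_1\le C\log T$. This contradicts \eqref{st3} for large $T$.
\end{proof}

\section{Concluding Remarks}

Under (H), a compact convex control set removes the existence problem for weakly overtaking optimal controls only when the state is scalar. In higher dimensions it can raise the critical exponent from $\frac12$ to at most $1$, and only for fully actuated systems. For almost every drift matrix, the gain is determined by the modulus of convexity.

Some questions are left open. We have no formula for $\alpha_*$ that covers all exceptional matrices, and we have not decided whether the endpoint $(1+s)^{3/4}$ is admissible in Theorem \ref{stadium}. For $m=n\ge3$ and a general body, we have found the exponent for almost every $A$, but not an exact integral test. Unbounded control sets, and constraints that are not pointwise in time, have not been treated.

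\begin{thebibliography}{99}

\bibitem{AL} Z.~Artstein and A.~Leizarowitz, {\it Tracking periodic signals with the overtaking criterion}, IEEE Trans. Automat. Control, 30 (1985), 1123--1126.

\bibitem{AK} S.~M.~Aseev and A.~V.~Kryazhimskii, {\it The Pontryagin maximum principle and optimal economic growth problems}, Proc. Steklov Inst. Math., 257 (2007), 1--255.

\bibitem{AV} S.~M.~Aseev and V.~M.~Veliov, {\it Maximum principle for infinite-horizon optimal control problems under weak regularity assumptions}, Proc. Steklov Inst. Math., 291, Suppl. 1 (2015), 22--39.

\bibitem{BR} M.~V.~Balashov and D.~Repov\v{s}, {\it Uniform convexity and the splitting problem for selections}, J. Math. Anal. Appl., 360 (2009), 307--316.

\bibitem{Be} A.~O.~Belyakov, {\it On a sufficient condition for infinite horizon optimal control problems}, arXiv:1909.07379.

\bibitem{BA} S.~Bernhard and J.~Adamy, {\it Optimal output regulation for square, over-actuated and under-actuated linear systems}, arXiv:1810.12231.

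\bibitem{CHL} D.~A.~Carlson, A.~B.~Haurie, and A.~Leizarowitz, {\it Infinite Horizon Optimal Control: Deterministic and Stochastic Systems}, Springer-Verlag, Berlin, 1991.

\bibitem{C} J.~A.~Clarkson, {\it Uniformly convex spaces}, Trans. Amer. Math. Soc., 40 (1936), 396--414.

\bibitem{F} T.~Figiel, {\it On the moduli of convexity and smoothness}, Studia Math., 56 (1976), 121--155.

\bibitem{HYZ} J.~Huang, J.~Yong, and H.~Zhou, {\it Infinite horizon linear quadratic overtaking optimal control problems}, arXiv:2008.09789. All references are to the preprint of August 2020.

\bibitem{L} A.~Leizarowitz, {\it Tracking nonperiodic trajectories with the overtaking criterion}, Appl. Math. Optim., 14 (1986), 155--171.

\bibitem{TR} H.~Tan and W.~J.~Rugh, {\it On overtaking optimal tracking for linear systems}, Systems Control Lett., 33 (1998), 63--72.

\bibitem{W} C.~C.~von Weizs\"acker, {\it Existence of optimal programs of accumulation for an infinite time horizon}, Rev. Econom. Stud., 32 (1965), 85--104.

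\bibitem{ZL} A.~J.~Zaslavski and A.~Leizarowitz, {\it Optimal solutions of linear control systems with nonperiodic convex integrands}, Math. Oper. Res., 22 (1997), 726--746.

\end{thebibliography}
\end{document}
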